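# Exploration Risk in Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner judged by the risk of the reward sequence it collects pays for alternating between actions, even equally good ones. With finitely many arms, this *exploration risk* slows the minimax rate from $n^{-1/2}$ to $n^{-1/3}$. We determine its cost in an arbitrary structured problem with a known baseline action. For mean–variance, conditional value-at-risk and related criteria, the minimax regret equals, up to a factor $\log^3n$, the risk-neutral regret plus the cost of *evaluating the optimal value*. Evaluation can be far cheaper than finding a good action. For linear bandits on the $d$-dimensional ball, the rate is $d/\sqrt n+(d/n)^{1/3}$, and in some nonparametric problems risk-aversion does not change the rate. For distribution-free problems with risk-neutral rate $n^{-1/2}$, the mean–variance rate lies between $n^{-1/3}$ and $n^{-2/7}$, and both ends occur.

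## 1 Introduction

Sani, Lazaric and Munos [15] proposed to score a bandit algorithm by the mean–variance [11] of the rewards obtained in one run. Pulling arms with different means then creates variance of its own. Their algorithm *ExpExp* limits this effect by exploring briefly and then keeping one arm. Its worst-case regret is $O(Kn^{-1/3})$ with $K$ arms and $n$ rounds. They asked whether risk-aversion is intrinsically harder than reward maximization, and how the theory extends to other risk measures and to structured actions.

Vakili and Zhao [16] proved that the exponent $1/3$ is optimal. Ozbay and Kamble [12] found the same exponent for another objective under which abandoned arms are wasted. Cassel, Mannor and Zeevi [6] gave instance-dependent guarantees for general functionals of the empirical distribution. These results concern finitely many unrelated arms. Other work, including work on contextual bandits and reinforcement learning, adds up the risks of the individual decisions [10, 17, 18], which removes exploration risk. We know of no characterization of exploration risk in structured problems.

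The evident extension of *ExpExp* explores until a good decision has been identified. We show that this can be polynomially suboptimal. Let $N(\varepsilon)$ be the number of rounds needed to compare the optimal *value* with a threshold, up to a margin $\varepsilon$. Our main result is that, up to logarithms,

$$
\text{risk-averse regret}\ \asymp\ \text{risk-neutral regret}\ +\ \inf_\varepsilon\Big\{\varepsilon+\frac{N(\varepsilon)}n\Big\}.
$$

Both directions are reductions, and neither assumes anything about the geometry of the problem.

Several ingredients are borrowed. The protocol is that of Foster et al. [8]. Risk measures are written as minima of expected losses in [5, 13], and Wang et al. [17] use this form to call risk-neutral algorithms. Kong, Valiant and Brunskill [9] showed that an optimal value can be estimated before a good policy can be learned. Our lower bound abstracts the wasted-pull arguments of [12, 16].

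Section 2 defines the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 derives explicit rates. Sections 6 and 7 discuss the results and their limits. Proofs are in the appendix.

## 2 Risk-Averse Structured Bandits

Let $\Pi$ be a set of decisions. A *model* assigns to each $\pi\in\Pi$ the law of a pair $(X,O)$, where $X\in[0,1]$ is a raw reward and $O$ is a side observation. The true model belongs to a known nonempty class $\mathcal M$. In a contextual bandit, for example, $\pi$ is a policy and $O$ contains the context and the action.

The learner also knows a *payoff rule* $T$, which is a Markov kernel from $[0,1]$ to itself, and a *baseline* law $G$. In each of $n\ge2$ rounds it does one of two things:

- it selects $\pi$, observes a fresh pair $(X,O)$, and collects $Z_t\sim T(X)$; or
- it selects the baseline and collects $Z_t\sim G$.

Algorithms may randomize. We write $\nu_\pi$ for the law of the reward collected under $\pi$.

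**Definition 1.** Let $\rho>0$, and let $e:\mathbb R\to[0,\infty)$ be convex and vanish exactly at $0$. The *risk* of a law $\nu$ with bounded support is

$$
U(\nu)=\min_{c\in\mathbb R}\int\ell_c\,d\nu,\qquad \ell_c(z)=e(z-c)-\rho z .
$$

A minimizing $c$ is an *anchor* of $\nu$. Anchors lie in the convex hull of the support.

The choice $e(x)=x^2$ gives the mean–variance $\sigma^2-\rho\mu$, whose anchor is the mean. The choice $\rho=1$, $e(x)=x_++(1/\alpha-1)x_-$ gives conditional value-at-risk (CVaR) at level $\alpha\in(0,1)$, that is, minus the mean of the lower $\alpha$-tail. We make two assumptions on the criterion.

**Assumption 1.** For some $C_0\ge2$ and all $x,h\in[-1,1]$,
$$e(x+h)+e(x-h)-2e(x)\le C_0\,e(h).$$

**Assumption 2.** For every $x>0$, some law $G$ with bounded support has all its anchors above $-U(G)/\rho+x$.

Assumption 1 holds for CVaR, for $|x|^p$ with $1\le p\le2$, and for the Huber loss. Assumption 2 holds for every even $e$: take $G$ uniform on $\{-y,0,y\}$ with $y$ large. For CVaR, put mass $\alpha/2$ at $-y$ and the rest at $0$.

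**Definition 2.** Let $v=\inf_\pi U(\nu_\pi)$ and $v^*=\min\{v,U(G)\}$. If $\hat\nu_n$ is the empirical law of $Z_1,\dots,Z_n$, the *regret* is
$$\mathbb E\,U(\hat\nu_n)-v^*.$$
The *risk-neutral regret*, defined without the baseline, is $\sup_\pi\int z\,d\nu_\pi-\frac1n\mathbb E\sum_tZ_t$. We denote their minimax values over $\mathcal M$ by $\mathcal R_n$ and $\mathcal R^0_n$, in the worst case over the known $T$ and $G$.

Baselines range over the laws on $[-B,B]$, where $B\ge1$ is a large enough constant depending only on the criterion. For mean–variance and CVaR, risk-free baselines $G=\delta_r$ with $r\in[0,1]$ will suffice. Since $U$ is concave, no mixture of actions has risk below $v^*$. For mean–variance, our regret differs from the expected regret of [15] by at most $1/(4n)$ when rewards lie in $[0,1]$.

**Definition 3.** Let $N(\varepsilon)$ be the least $m$ with the following property. For every $T$ and every threshold $u$, some $m$-round procedure reports the sign of $v-u$ correctly with probability at least $2/3$, in every model with $|v-u|\ge\varepsilon$. The *evaluation cost* is

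$$
\mathcal E_n=\inf_{\varepsilon\ge1/n}\big\{\varepsilon+N(\varepsilon)/n\big\}.
$$

By bisection, $N$ is also the complexity of estimating $v$, up to logarithms and a constant factor in $\varepsilon$.

Payoff rules allow us to treat every class $\mathcal M$. They can be ignored in distribution-free problems such as that of [15]. Call $\mathcal M$ *distribution-free* if replacing $X$ by a draw from $T(X)$ maps $\mathcal M$ into itself, for every $T$. The identity rule is then the worst case in Definitions 2 and 3, because a procedure for it can be run on $(Z,O)$.

Any set $\mathcal F$ of mean-reward functions defines such a class. We let $\mathcal M(\mathcal F)$ consist of the models in which the mean of $\varphi(X)$, as a function of the action and any context, lies in $\mathcal F$ for every measurable $\varphi:[0,1]\to[0,1]$.

Below, $C$ and $c_0$ are positive constants that depend only on the criterion and may change between occurrences. The notation $\tilde O,\tilde\Theta$ also hides logarithms.

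Let $\nu_t$ be the reward law of the action selected in round $t$. Its *gap at $c$* is
$$g_t(c)=\int\ell_c\,d\nu_t-v^*\ge0.$$

**Lemma 1.** *The pseudo-regret $\frac1n\mathbb E\min_c\sum_tg_t(c)$ of any algorithm exceeds its regret by at most $C/\sqrt n$.*

Exploration risk arises because the same $c$ must serve all rounds.

## 3 The Evaluate-then-Learn Algorithm

### 3.1 The Algorithm

For every $c$, including one chosen from the data,

$$
U(\hat\nu_n)\le\frac1n\sum_{t=1}^n\ell_c(Z_t). \tag{1}
$$

Let $V(c)=\inf_\pi\int\ell_c\,d\nu_\pi$. This function is Lipschitz on $[0,1]$, where its minimum is $v$. A learner who knows a near-minimizer $c$ can give the loss $\ell_c$ to a risk-neutral algorithm and let it explore freely.

The difficulty is to find such a $c$. The function $V$ need not be convex, and a grid search would multiply the cost of evaluation by a power of $1/\varepsilon$. We instead reduce the search to a few evaluations of modified problems.

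Suppose each reward is replaced, in simulation only, by the constant $c\in[0,1]$ with probability $\beta/(1+\beta)$. This is another payoff rule. Let $v_{\beta,c}$ be its optimal value. By Definition 1,

$$
W_\beta(c):=(1+\beta)v_{\beta,c}+\rho\beta c=\min_{c'\in[0,1]}\big\{V(c')+\beta\,e(c-c')\big\}. \tag{2}
$$

Thus evaluation gives access to the Moreau-type envelopes of $V$. At $\beta=0$ the envelope is the constant $v$. At $\beta=1$ it controls $V$ itself.

**Lemma 2.** *For all $c\in[0,1]$, $\;V(c)-v\le C_0\,(W_1(c)-v)$.*

The algorithm doubles $\beta$ repeatedly while following a point at which $W_\beta$ is small. Let $\bar e(x)=\max\{e(x),e(-x)\}$ and

$$
J=\Big\lceil\log_2\frac{1+\rho+\bar e(1)}\varepsilon\Big\rceil,\qquad\beta_j=2^{j-J},\qquad\delta_j=\max\{\delta\in[0,1]:\beta_j\bar e(\delta)\le\varepsilon\}.
$$

To *compare* $W_\beta(c)$ with a threshold, where $\beta\le1$, we take the majority of $\lceil C\log n\rceil$ tests of $v_{\beta,c}$ with margin $\varepsilon/2$.

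> **Algorithm *EvalLearn*.** Input: accuracy $\varepsilon$.
>
> 1. By bisection, find $u$ with $v\le u\le v+3\varepsilon$. If $U(G)\le u$, play the baseline until the end.
> 2. Set $\hat c_0=0$. For $j=0,\dots,J-1$:
>    - The candidates are the multiples of $\delta_{j+1}$ in $[0,1]$ within distance $(C_0(3j+4)+1)\delta_j$ of $\hat c_j$.
>    - For each candidate $c$, compare $W_{\beta_{j+1}}(c)$ with $u+(3j+3)\varepsilon$.
>    - Let $\hat c_{j+1}$ be a candidate reported below the threshold, or $\hat c_j$ if there is none.
> 3. For the remaining rounds, run a near-minimax risk-neutral algorithm on the loss $\ell_{\hat c_J}$.

### 3.2 Theoretical Analysis

**Theorem 1.** *For $2/n\le\varepsilon\le1$, the regret of EvalLearn is at most*
$$C\Big(\mathcal R_n^0+\varepsilon\log n+\frac{N(\varepsilon/2)\log^3n}n\Big).$$
*Consequently, for every class $\mathcal M$,*
$$\mathcal R_n\le C\big(\mathcal R_n^0+\mathcal E_n\log^3n\big).$$

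**Remark 1 (the commitment).** *ExpExp* commits to an arm. *EvalLearn* commits to one real number and may continue exploring until the last round. The theorem also holds when no baseline is offered.

## 4 The Lower Bound

Conversely, an algorithm with regret $R$ must decide whether to use the baseline within about $nR$ rounds. Its early actions therefore provide a test of the optimal value.

**Theorem 2.** *For every class $\mathcal M$,*
$$\mathcal R_n\ge c_0\big(\mathcal R_n^0+\mathcal E_n\big)-C/\sqrt n.$$
*For mean–variance and CVaR, this remains true when baselines are restricted to $\delta_r$, $r\in[0,1]$.*

**Corollary 1.** *Every distribution-free class satisfies $\mathcal E_n\ge c_0n^{-1/3}$. For all $n$ above a constant depending only on the criterion,*

$$
c_0\big(\mathcal R_n^0+\mathcal E_n\big)\ \le\ \mathcal R_n\ \le\ C\big(\mathcal R_n^0+\mathcal E_n\log^3n\big).
$$

**Remark 1 (the constants).** They do not depend on the number of actions, the dimension, or any other feature of $\mathcal M$.

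**Remark 2 (an unknown control arm).** For mean–variance and CVaR, the baseline in Corollary 1 may be replaced by one arm with an arbitrary unknown law on $[0,1]$. The lower bound applies because that law may be a point mass. For the upper bound, estimate its risk from $O(\varepsilon^{-2}\log n)$ pulls. This cost is absorbed because $N(\varepsilon)\ge c_0\varepsilon^{-2}$ for small $\varepsilon$.

## 5 Minimax Rates

We first bound the largest possible price of risk-aversion.

**Theorem 3.** *Suppose that $\bar e(x)\le Cx^p$ on $[0,1]$ and that $\mathcal R^0_n=\tilde O(n^{-1/A})$ with $A\ge2$. Then*
$$\mathcal R_n=\tilde O\big(n^{-1/(A+1+1/p)}\big).$$

For mean–variance and $A=2$, the regret of a distribution-free class therefore lies between $n^{-1/3}$ and $n^{-2/7}$. We now consider $\mathcal M(\mathcal F)$ for five sets of $[0,1]$-valued functions.

- **(a)** All functions on $K\ge2$ arms, with $n\ge K$.
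- **(b)** Functions $b+\langle\theta,\pi\rangle$ on the unit ball of $\mathbb R^d$, with $n\ge d^2$.
- **(c)** The same functions on the unit ball of $\ell^2$, with $\sum_jj^{2s}\theta_j^2\le1$ for a fixed $s>0$.
- **(d)** Functions $b+a\langle\theta,x\rangle$ of an action $a\in\{-1,1\}$ and a context $x$ uniform on the unit sphere of $\mathbb R^d$, with $n\ge d^2$.
- **(e)** The $1$-Lipschitz functions on $[0,1]$ that are convex or concave.

**Theorem 4.** *The following orders hold up to logarithms. Rows (a)–(d) hold for every criterion of Section 2, and row (e) holds for mean–variance. The entries for $N$ concern $\varepsilon\le c_0$, or $\varepsilon\le c_0/\sqrt d$ in row (d). Constants in row (c) may depend on $s$.*

| Class | $\mathcal R^0_n$ | $N(\varepsilon)$ | $\mathcal R_n$ |
|---|---|---|---|
| (a) | $\sqrt{K/n}$ | $K/\varepsilon^2$ | $(K/n)^{1/3}$ |
| (b) | $d/\sqrt n$ | $d/\varepsilon^2$ | $d/\sqrt n+(d/n)^{1/3}$ |
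| (c) | $n^{-s/(2s+2)}$ | $\varepsilon^{-2-1/s}$ | $n^{-s/(2s+2)}+n^{-s/(3s+1)}$ |
| (d) | at most $\sqrt{d/n}$ | $\sqrt d/\varepsilon^2$ | $(\sqrt d/n)^{1/3}$ |
| (e) | at most $n^{-1/2}$ | $\varepsilon^{-5/2}$ | $n^{-2/7}$ |

**Remark 1 (identification is too expensive).** In (b), finding an $\varepsilon$-optimal decision takes order $d^2/\varepsilon^2$ rounds. Exploring that long and then committing gives the bound $(d^2/n)^{1/3}$. In (c), it gives $n^{-s/(3s+2)}$, which has the wrong exponent for every $s$.

**Remark 2 (risk-aversion can be free).** The risk-averse and risk-neutral rates agree in (b) for $n\le d^4$, and in (c) for $s\le1$.

**Remark 3 (a slower exponent).** Row (e) shows that Theorem 3 is tight at $A=p=2$. It also shows that Definition 3 must use the risk-averse value: the best *mean* in (e) can be estimated in $\tilde O(\varepsilon^{-2})$ rounds.

## 6 Discussion

Consider a ball of treatments with a common mean effect and a variance that is affine in the treatment. A risk-free standard treatment has a lower mean. Moving within the ball adds no variance, whereas alternating with the standard treatment does. The learner must decide early whether the best point of the ball beats the standard treatment. This depends on the length of an unknown vector and takes about $d/\varepsilon^2$ rounds. Learning its direction takes about $d^2/\varepsilon^2$ rounds, but can be done afterwards without exploration risk.

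With unrelated arms, evaluation and identification have the same worst-case cost. This is why the distinction does not appear in [15, 16].

## 7 Conclusions

Up to logarithms, the minimax price of exploration risk is the cost of evaluating the optimal value. Three questions remain.

**No baseline.** Our lower bound uses a baseline or a control arm. Without one, Theorem 1 still holds, but we do not claim that it is tight for every class.

**Logarithmic factors.** We do not know how much of the factor $\log^3n$ is necessary.

**Other measures of risk.** The search uses a scalar anchor. General spectral risk measures have infinite-dimensional anchors, and value-at-risk is not of the form in Definition 1.

## A The Regret

All rewards and anchors lie in $[-B,B]$, where $\ell_c(z)$ is bounded and Lipschitz. Also $v\in I:=[-\rho,e(1)]$.

*Proof of Lemma 1.* Let $D(c)=\frac1n\sum_t\big(\ell_c(Z_t)-\int\ell_c\,d\nu_t\big)$. Then

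$$
U(\hat\nu_n)-v^*\ge\min_c\frac1n\sum_tg_t(c)-\sup_{|c|\le B}|D(c)|.
$$

The supremum is at most $|D(-B)|+\int_{-B}^B|D'(c)|\,dc$, where $D'$ is the right derivative. Both $D(-B)$ and each $D'(c)$ are averages of $n$ bounded martingale differences. Their expected absolute values are therefore at most $C/\sqrt n$. ∎

## B *EvalLearn* Theoretical Analysis

*Proof of Lemma 2.* Fix $\pi$ and $c'\in[0,1]$, and write $L(c)=\int\ell_c\,d\nu_\pi$. Assumption 1 with $x=z-c'$ and $h=c-c'$ gives
$$L(c)+L(2c'-c)-2L(c')\le C_0e(c-c').$$
Since $L(2c'-c)\ge v$, it follows that
$$L(c)-v\le2(L(c')-v)+C_0e(c-c').$$
Use $C_0\ge2$ and take the infimum over $\pi$ and $c'$. ∎

*Proof of Theorem 1.*

**The comparisons.** Convexity gives $\bar e(\delta/2)\le\bar e(\delta)/2$, so $\delta_j/2\le\delta_{j+1}\le\delta_j$. Each level thus has $O(J)$ candidates. There are $O(J^2)$ comparisons in total, and $J\le C\log n$. Steps 1 and 2 take at most
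$$\tau=CN(\varepsilon/2)\log^3n$$
rounds. We may assume $\tau\le n$, since the regret is bounded.

By (2), Hoeffding's inequality and a union bound, the following holds with probability at least $1-C/n$: every comparison is correct whenever the compared quantity is at least $\varepsilon$ from its threshold. We work on this event.

**Step 1.** Start from $[u_-,u_+]=I$. Compare $v$ with the midpoint and keep the indicated half. This preserves $u_--\varepsilon\le v\le u_++\varepsilon$. After $J$ steps the interval has length at most $\varepsilon$, so $u=u_++\varepsilon$ satisfies $v\le u\le v+3\varepsilon$.

If $U(G)\le u$, then $U(G)\le v^*+3\varepsilon$. Applying (1) at an anchor of $G$ bounds the conditional regret by $3\varepsilon+C\tau/n$. Otherwise $v^*=v$, and the algorithm continues.

**Step 2.** We prove by induction that

$$
W_{\beta_j}(\hat c_j)\le u+(3j+1)\varepsilon. \tag{3}
$$

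The case $j=0$ follows from $\beta_0\bar e(1)\le\varepsilon$.

Assume (3). Let $c'$ attain the minimum in (2) for $W_{\beta_j}(\hat c_j)$, and put $x=\hat c_j-c'$. Since $V(c')\ge v\ge u-3\varepsilon$,
$$V(c')\le u+(3j+1)\varepsilon,\qquad\beta_je(x)\le(3j+4)\varepsilon.$$

Assumption 1 at the origin gives $\bar e(|x|)\le C_0e(x)$. If $|x|>\delta_j$, then $\delta_j<1$ and $\beta_j\bar e(\delta_j)=\varepsilon$. Convexity then gives $\beta_j\bar e(|x|)\ge\varepsilon|x|/\delta_j$. In all cases,
$$|x|\le C_0(3j+4)\delta_j.$$

Rounding $c'$ down to a multiple of $\delta_{j+1}$ therefore produces a candidate $c$. It satisfies
$$W_{\beta_{j+1}}(c)\le V(c')+\varepsilon\le u+(3j+2)\varepsilon,$$
so it is reported below the threshold. Every candidate so reported has $W_{\beta_{j+1}}\le u+(3j+4)\varepsilon$. This proves (3) for $j+1$.

Since $\beta_J=1$, Lemma 2 gives $V(\hat c_J)\le v+C_0(3J+4)\varepsilon$.

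**Step 3.** The map $z\mapsto(\bar e(1)-\ell_{\hat c_J}(z))/(\bar e(1)+\rho)$ takes values in $[0,1]$. Composing it with $T$ gives a payoff rule. For this rule, take a horizon-$n$ algorithm with risk-neutral regret at most $\mathcal R_n^0+1/n$.

Its expected excess loss is nonnegative in every round. Hence, even when it is stopped early, its expected total excess over $V(\hat c_J)$ is at most $C(n\mathcal R_n^0+1)$. By (1), and including the failure event, the regret is at most
$$C\big(\tau/n+J\varepsilon+\mathcal R_n^0+1/n\big).$$

Optimizing over $\varepsilon$ gives the second claim. Values $\varepsilon>1$ are covered by the boundedness of the regret. ∎

## C Analysis of the Lower Bound

Let $\bar R=\mathcal R_n+(C+1)/\sqrt n$, with $C$ from Lemma 1. Then $\bar R\ge1/\sqrt n$. For each $(T,G)$, some algorithm has pseudo-regret at most $\bar R$ in every model. We show that $\mathcal R^0_n\le C\bar R$ and $\mathcal E_n\le C\bar R$, which proves Theorem 2.

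### C.1 The Risk-Neutral Term

The function $q(p)=U(\mathrm{Bern}(p))$ is concave and continuous, with $q(0)=0$ and $q(1)=-\rho$. Hence there is $p_0<1$ such that $q(p_0)\le0$ and all slopes of $q$ on $[p_0,1]$ are at most $-\rho/2$.

Follow $T$ by the rule $z\mapsto\mathrm{Bern}(p_0+(1-p_0)z)$. A decision with mean $\mu$ under $T$ now has risk $h(\mu)$, where $h(0)\le0$ and

$$
h(\mu)-h(\mu')\ge\kappa(\mu'-\mu)\quad\text{for }\mu\le\mu',\qquad\kappa=\rho(1-p_0)/2. \tag{4}
$$

Simulate the risk-averse algorithm for this rule and $G=\delta_0$. When it selects the baseline, play any decision and discard the observation. Let $\mu^*$ be the best mean. At every anchor, a decision has gap at least $\kappa(\mu^*-\mu)$, and the baseline has gap at least $\kappa\mu^*$. Thus $\mathcal R_n^0\le\bar R/\kappa$.

Inequality (4) also shows that **the best mean can be tested with margin $\varepsilon$ in $N(\kappa\varepsilon)$ rounds**.

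### C.2 The Evaluation Term

Call $(T,G)$ *$\gamma$-separated* if, in every model and at every $c$, either the baseline has gap at least $\gamma$ or every decision does.

**Lemma 3.** *If $(T,G)$ is $\gamma$-separated and $m=\lceil8n\bar R/\gamma\rceil\le n$, then $v$ can be tested against $U(G)$ with margin $8\bar R$ in $m$ rounds.*

*Proof.* Simulate the algorithm for $m$ rounds. Report $v>U(G)$ if it uses the baseline in more than half of them, and $v<U(G)$ otherwise.

Suppose $|v-U(G)|\ge8\bar R$, and imagine continuing the run to time $n$. Let $n_w$ count the rounds spent on the worse side, which is either the baseline or $\Pi$. Put $Q=\min_c\sum_tg_t(c)$. Every round on the worse side has gap at least $8\bar R$. Together with separation at the minimizing $c$, this gives
$$Q\ge8\bar R\,n_w,\qquad Q\ge\gamma\min\{n_w,n-n_w\}.$$

By Markov's inequality, $Q\le3n\bar R$ with probability at least $2/3$. On that event, the first inequality gives $n_w\le3n/8$. The second then gives $n_w\le3n\bar R/\gamma\le3m/8$. The report is therefore correct. ∎

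We will apply the lemma with constant $\gamma$. If $m>n$, then $\bar R>\gamma/8$, and $\mathcal E_n\le C\bar R$ holds because $N(\varepsilon)=0$ for $\varepsilon>|I|$. Thresholds outside the range of $v$ need no observations. It remains to turn every other threshold $u$ into a separated pair.

**General criteria.** Take the law in Assumption 2 with $x=2+e(1)/\rho$. For $u\in I$, let $G_u$ be its translate with risk $u$. Choose $B$ so that all these laws are supported in $[-B,B]$. The smallest anchor $a_u$ of $G_u$ is at least $2$.

For $c\le3/2$, convexity bounds the baseline gap below by
$$\int\ell_{a_u-1/2}\,dG_u-u.$$
This number is positive and independent of $u$.

For $c\ge3/2$ and $z\in[0,1]$, superadditivity of $e$ on the negative half-line gives $e(z-c)\ge e(z-1)+e(-1/2)$. Every decision then has gap at least $e(-1/2)$. Thus $(T,G_u)$ is separated.

**Mean–variance with a risk-free baseline.** Set $w_0=\min\{\rho,1\}/32$ and $\lambda=w_0/(4+4\rho)$. For a function $\psi$ with $|\psi|\le1+\rho$, follow $T$ by

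$$
Z'=\tfrac12+\lambda Z\pm\sqrt{w(Z)},\qquad w(z)=w_0+\rho\lambda z+\lambda^2(\psi(z)-z^2),
$$

with an independent fair sign. We have $|w-w_0|\le w_0/2$. Hence $Z'\in[0,1]$ and $\operatorname{Var}Z'\ge w_0/2$. Direct calculation gives

$$
\operatorname{Var}Z'-\rho\,\mathbb EZ'=w_0-\rho/2+\lambda^2\big(\mathbb E\psi(Z)-(\mathbb EZ)^2\big). \tag{5}
$$

Take $\psi(z)=z^2-\rho z$. The new optimal value is $w_0-\rho/2+\lambda^2v$. The corresponding threshold $w_0-\rho/2+\lambda^2u$ equals $-\rho r$ for some $r\in[0,1]$. Use $G=\delta_r$.

The baseline gap at $c$ is at least $(c-r)^2$. A decision with new mean $\mu'$ has gap at least
$$\max\big\{(\mu'-c)^2,\ w_0/2-\rho(\mu'-r)\big\}.$$
If both gaps were below $\gamma$, we would have $w_0/2<\gamma+2\rho\sqrt\gamma$. This is false for a small constant $\gamma$.

**CVaR with a risk-free baseline.** Let $Z'$ equal $1/4$, $\,1/2+Z/8$ and $1$ with probabilities $\alpha/2$, $\,1/2$ and $(1-\alpha)/2$. The new optimal value is $-3/8+v/16$. For $u\in[-1,0]$, use $r=3/8-u/16\le7/16$.

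If $c\ge15/32$, the baseline gap is at least $(1/\alpha-1)/32$. To the left of $1/2$, the function $c\mapsto\mathbb E\ell_c(Z')$ has slope at most $-1/2$. So if $c\le15/32$, every decision has gap at least $1/64$.

In all three cases, Lemma 3 gives $N(C\bar R)\le Cn\bar R$, and hence $\mathcal E_n\le C\bar R$. ∎

### C.3 Proof of Corollary 1

We use a standard testing bound.

**Lemma 4.** *Suppose an $m$-round test distinguishes $M_0$ from each of $M_1,\dots,M_k$ with error at most $1/3$. If $\sum_j\mathrm{KL}(M_0(\pi)\|M_j(\pi))\le D$ for all $\pi$, then $m\ge2k/(9D)$.*

*Proof.* By Pinsker's inequality, each of the $k$ divergences between transcripts is at least $2/9$. By the chain rule, their sum is at most $mD$. ∎

Apply constant payoff rules to any model of a distribution-free class. This gives two models with the same law of $O$, and with rewards $\mathrm{Bern}(1/2)$ and $\mathrm{Bern}(1/2+\eta)$ independent of $O$ and $\pi$. For $\eta\le1/4$, their divergence is at most $4\eta^2$.

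Lemma 4 and Section C.1 give $N(\varepsilon)\ge c_0\varepsilon^{-2}$ for small $\varepsilon$. Thus $\mathcal E_n\ge c_0n^{-1/3}$, which absorbs the term $C/\sqrt n$ for large $n$. ∎

## D Derivation of the Rates

For every $T$ and $c$, there is a known $\varphi:[0,1]\to[0,1]$ such that

$$
V(c)=\bar e(1)-(\bar e(1)+\rho)\sup_\pi\mathbb E_\pi\varphi(X). \tag{6}
$$

*Proof of Theorem 3.* If $c^*$ minimizes $V$, Lemma 2 gives $V(c)-v\le C_0e(c-c^*)$. A grid of $O(\varepsilon^{-1/p})$ points therefore contains an $\varepsilon$-minimizer.

At each grid point, run a risk-neutral algorithm on $\ell_c$ for $\tilde O(\varepsilon^{-A})$ rounds. By Markov's inequality for its regret and Chebyshev's inequality for the noise, its average loss is within $\varepsilon$ of $V(c)$ with probability $2/3$. Medians of $O(\log(1/\varepsilon))$ repetitions make this hold at all grid points at once. Hence $N(\varepsilon)=\tilde O(\varepsilon^{-A-1/p})$, and Theorem 1 applies. ∎

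Non-adaptive estimators allow all grid points to share their data.

**Lemma 5.** *Suppose one non-adaptive random schedule of $m$ decisions allows, for each $\varphi$, estimation of $\sup_\pi\mathbb E_\pi\varphi(X)$ within $\varepsilon\le1/2$ with probability $2/3$. Then $N(C\varepsilon)\le Cm\log(1/\varepsilon)$.*

*Proof.* Repeat the schedule $O(\log(1/\varepsilon))$ times. By (6), medians estimate $V$ simultaneously on a grid of mesh $\varepsilon$. Since $V$ is Lipschitz, their minimum estimates $v$ within $C\varepsilon$. ∎

To prove Theorem 4, it suffices by Corollary 1 to establish the columns $\mathcal R^0_n$ and $N$. In (a)–(d), Bernoulli models with mean in $\mathcal F$ belong to $\mathcal M(\mathcal F)$. By Section C.1, lower bounds for testing their best mean are lower bounds on $N$.

### D.1 Unrelated Arms

The risk-neutral minimax rate is $\Theta(\sqrt{K/n})$ [4]. Uniform sampling and Lemma 5 give $N=\tilde O(K/\varepsilon^2)$. For the lower bound, start with all means equal to $1/2$ and raise one by $\eta$. Lemma 4 applies with $k=K$ and $D=4\eta^2$.

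### D.2 The Ball

Here the best mean is $b+\|\theta\|$, with $\|\theta\|\le1/2$. Playing $0$ estimates $b$. We estimate the norm by random projections in the manner of [3], and claim no novelty for this estimator.

Fix a scale $t\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$. Draw $\zeta$ uniformly from $\{\pm d^{-1/2}\}^d$. From $O(d/t^2)$ pulls of $\pm\zeta$, form two conditionally independent unbiased estimates $Y,Y'$ of $\langle\theta,\zeta\rangle$, each with variance at most $t^2/d$. Since $\mathbb E\langle\theta,\zeta\rangle^4\le3\|\theta\|^4/d^2$,
$$\mathbb E[dYY']=\|\theta\|^2,\qquad\mathbb E[(dYY')^2]\le3(\|\theta\|^2+t^2)^2.$$

Let $H_t$ be the average of $\lceil Ct^2\varepsilon^{-2}\log(1/\varepsilon)\rceil$ independent copies. By Chebyshev's inequality, with probability at least $5/6$ the number $x=\|\theta\|$ satisfies
$$|H_t-x^2|\le\frac{\varepsilon}{10t}(x^2+t^2)\quad\text{at every scale }t.$$

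Return any $x\in[0,1/2]$ satisfying these inequalities. Let $y\le x$ be two solutions. If $x>\varepsilon$, the scale with $t\le x<2t$ gives $x^2-y^2\le\varepsilon t$. So $x-y\le\varepsilon$ in all cases. The schedule is non-adaptive and has length $\tilde O(d/\varepsilon^2)$, so Lemma 5 applies.

For the lower bound, compare the Bernoulli mean $1/2$ with the means $1/2+\eta\pi_j$, $j\le d$. Lemma 4 applies with $k=d$ and $D=4\eta^2$.

The algorithm of [1] has expected average regret $\tilde O(d/\sqrt n)$ for bounded linear rewards. The matching lower bound is classical [14]; we verify it for Bernoulli rewards.

Take $b=1/2$ and $\theta$ uniform on $\{\pm\eta/\sqrt d\}^d$, with $\eta=d/(10\sqrt n)$. Let $\bar\pi$ be the average decision. Then

$$
\eta-\langle\theta,\bar\pi\rangle\ge\frac\eta2\|\bar\pi-\theta/\eta\|^2\ge\frac\eta{2d}\,\#\{j:\bar\pi_j\theta_j\le0\}.
$$

Flipping $\theta_j$ changes the law of the transcript by a divergence of at most $\frac{22\eta^2}d\,\mathbb E\sum_t\pi_{t,j}^2$. The average over $j$ and $\theta$ is at most $0.22$. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/3$. The expected number of wrong signs is thus at least $d/3$, and the regret is at least $\eta/6$.

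### D.3 The Ellipsoid

Restricting decisions to the first $d$ coordinates loses at most $d^{-s}$. Section D.2 therefore gives
$$\mathcal R_n^0=\tilde O\big(\min_d\{d/\sqrt n+d^{-s}\}\big),\qquad N(\varepsilon)=\tilde O(\varepsilon^{-2-1/s}).$$

Both lower-bound constructions of Section D.2 lie in the ellipsoid when $\eta\le d^{-s}$. Take $d=\lfloor n^{1/(2s+2)}\rfloor$ for the regret and $d=\lfloor\eta^{-1/s}\rfloor$ for the test.

### D.4 Contextual Bandits

Put $\omega=\theta/\sqrt d$. The best mean is $b+k_d\|\omega\|$, where $k_d=\sqrt d\,\mathbb E|x_1|\in[1/\sqrt3,1]$. We use a quadratic estimator of the kind in [9].

Choose actions uniformly. The average of $\varphi(X)$ estimates $b$. The vector $\sqrt d\,(\varphi(X)-\frac12)\,a\,x$ has mean $\omega$, and its covariance has operator norm at most $1/4$. The inner product of two independent averages of $m$ such vectors has mean $\|\omega\|^2$ and variance at most
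$$\frac{\|\omega\|^2}{2m}+\frac d{16m^2}.$$

For $m=\lceil C\sqrt d/\varepsilon^2\rceil$, its error is at most $\varepsilon\|\omega\|+\varepsilon^2$ with probability $5/6$. The square root of its positive part is then within $2\varepsilon$ of $\|\omega\|$. Lemma 5 gives the upper bound on $N$.

For the lower bound, take Bernoulli rewards with $b=1/2$. Compare $\theta=0$ with $\theta$ uniform on $\{\pm\eta/\sqrt d\}^d$, where $\eta\le1/4$. The pairs $(x,y)$ with $y=a(2X-1)$ are i.i.d. whatever the policy, and the interaction can be simulated from them. Their likelihood ratio is $1+2y\langle\theta,x\rangle$. For $m$ rounds and an independent copy $\theta'$,

$$
1+\chi^2=\mathbb E\big(1+4\langle\theta,\theta'\rangle/d\big)^m\le\exp(8m^2\eta^4/d^3).
$$

A test thus needs $m\ge c_0d^{3/2}/\eta^2$. The best means differ by $k_d\eta/\sqrt d$, which gives $N(\varepsilon)\ge c_0\sqrt d/\varepsilon^2$.

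Finally, [7] gives average regret $\tilde O(\sqrt{d/n})$ for bounded linear contextual bandits with two actions. This is $\tilde O((\sqrt d/n)^{1/3})$ when $n\ge d^2$.

### D.5 Convex or Concave Rewards

**The risk-neutral regret.** For a concave $1$-Lipschitz mean on $[0,1]$, the algorithm of [2] has cumulative pseudo-regret $O(\sqrt n\log^{3/2}n)$ with probability at least $1-1/n$. For a convex mean, an endpoint is optimal.

Run that algorithm and the two endpoint strategies in rotation. After each cycle, discard any strategy whose total reward trails the leading active strategy by more than $H=C\sqrt n\log^2n$.

By Azuma's inequality, the following holds with probability $1-O(1/n)$ for all $t$. After $t$ of its own rounds, every strategy has total reward at most $t\mu^*+H/2$, and the appropriate strategy has at least $t\mu^*-H/2$. That strategy is never discarded. Each of the others falls short of $t\mu^*$ by at most $3H/2+1$. Hence $\mathcal R_n^0=\tilde O(n^{-1/2})$, and the proof of Theorem 3 gives $N(\varepsilon)=\tilde O(\varepsilon^{-5/2})$.

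**The evaluation lower bound.** Let $f(x)=16x^2(1-x)^2$ on $[0,1]$ and $f=0$ elsewhere. For an integer $k\ge1$, set $\eta=1/(256k^2)$ and
$$h_0=0,\qquad h_j(\pi)=\eta f(k\pi-j+1)\quad(1\le j\le k).$$

In model $M_j$, the reward takes values in $\{0,\frac12,1\}$, with
$$\mathbb EX=\mu(\pi)=\frac{1+\pi}4,\qquad\mathbb P(X=\tfrac12)=p_j(\pi)=\mu(\pi)^2+\frac18-h_j(\pi).$$
All three probabilities are at least $1/16$.

The function $f$ is $C^1$ with $f''\le32$ almost everywhere, so $p_j$ is convex. Also $|p_j'|\le1/2$. For every $\varphi$,

$$
\mathbb E\varphi(X)=\varphi(0)+\big(\varphi(1)-\varphi(0)\big)\mu+\Big(\varphi(\tfrac12)-\frac{\varphi(0)+\varphi(1)}2\Big)p_j .
$$

This is $1$-Lipschitz and either convex or concave. Thus $M_j\in\mathcal M(\mathcal F)$.

Apply the payoff rule of (5) with $\psi(z)=\mathbf 1\{z=\frac12\}$. The mean–variance of $\pi$ becomes a known constant minus $\lambda^2h_j(\pi)$. The optimal value of every alternative is therefore $\lambda^2\eta$ below that of $M_0$.

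At each $\pi$, at most one alternative differs from $M_0$, and its divergence is at most $C\eta^2$. By Lemma 4, a test with margin $\lambda^2\eta/2$ needs at least $c_0k/\eta^2$ rounds. Since $k=\eta^{-1/2}/16$, we obtain $N(\varepsilon)\ge c_0\varepsilon^{-5/2}$. Corollary 1 now gives $\mathcal R_n=\tilde\Theta(n^{-2/7})$. ∎
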